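# Failure of the inertial parallel CQ subgradient extragradient method without uniform continuity, and a sharp residual bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kitisak, Cholamjiak and Yambangwai solve common variational inequalities with monotone Lipschitz operators by a CQ method that runs one linesearch per operator. We study this method, started from $x_0=x_1$, for continuous monotone operators with a common solution. The limiting residual of each operator is at most $\omega/\mu$, where $\mu$ is the linesearch parameter and $\omega$ measures the operator's failure to be uniformly continuous on bounded sets. Our main result is that the constant $1/\mu$ is best possible in $\ell^2$ for two or more operators, for every choice of the parameters. In the example, the method solves a smooth strongly convex problem on its own, but converges weakly to a non-solution once a redundant Lipschitz subproblem is added. Without inertia, such an example also exists for every schedule of cuts that is fixed in advance and uses each operator infinitely often. In contrast, strong convergence holds for unconstrained problems consisting of one $C^1$ convex function and one least squares function with a common minimizer.

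*Keywords:* CQ algorithm; subgradient extragradient method; parallel algorithm; linesearch; counterexample.
*MSC:* 65K15; 47H05; 47J25.

## 1. Introduction and Preliminaries

Throughout, $H$ is a real Hilbert space and $P_C$ is the projection onto a nonempty closed convex set $C\subset H$. For a continuous monotone mapping $A:H\to H$ we use

(i) the solution set $VI(A,C)=\{x\in C:\langle Ax,v-x\rangle\ge0\ \ \forall v\in C\}$;

(ii) the residual $r_A(x)=\|x-P_C(x-Ax)\|$, which vanishes exactly on $VI(A,C)$;

(iii) the defect of uniform continuity
$$\omega(A)=\sup_{S\text{ bounded}}\ \lim_{\delta\downarrow0}\ \sup\{\|Ax-Ay\|:x,y\in S,\ \|x-y\|\le\delta\}.$$

Thus $\omega(A)=0$ if and only if $A$ is uniformly continuous on bounded sets. The common variational inequality problem asks for a point of $F=\bigcap_{i=1}^N VI(A_i,C)$.

Censor, Gibali and Reich [4] combined their subgradient extragradient method with a CQ step to obtain strong convergence for one Lipschitz operator. For several operators, Censor et al. [5] imposed one cut per operator at each iteration. Hieu [11] used a single cut, chosen either cyclically or from the farthest of $N$ candidates. Kitisak, Cholamjiak and Yambangwai [14] added inertia and a separate linesearch for each operator to the farthest-candidate method. They proved strong convergence with unknown Lipschitz constants, and reported experiments in which more subproblems give better results.

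A linesearch often makes Lipschitz continuity unnecessary. In finite dimensions, continuity is enough for extragradient methods [6], and recent adaptive methods handle locally Lipschitz operators [15]. In infinite dimensions, the usual hypothesis is uniform continuity on bounded or weakly compact sets [7, 13, 16]. The linesearches of [14] terminate for all continuous operators, so it is natural to ask how far its theorem extends in this direction.

A quantitative form of the standard argument gives
$$\limsup_{n\to\infty} r_{A_i}(s_n)\le\omega(A_i)/\mu, \tag{1}$$
where $s_n$ is the inertial iterate. Theorem 2.7 shows that the constant in (1) is sharp in $\ell^2$ for $N\ge2$. In particular, the Lipschitz assumption of [14] cannot be replaced by local Lipschitz continuity, even for just one of the operators.

The failure comes from the interaction of the subproblems. A redundant operator carries the iterates along a noncompact path, and along this path the linesearch of the essential operator returns negligible steps. Theorem 3.1 shows that the essential operator causes no failure when used alone or with one least squares subproblem.

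We use two known facts.

**Fact 1.1** ([9, Lemma 1]). For $s,d\in H$, the function $\lambda\mapsto\|s-P_C(s-\lambda d)\|/\lambda$ is nonincreasing on $(0,\infty)$.

**Fact 1.2** (Hundal [12]; see also [2]). In $\ell^2$ there are a closed hyperplane $V$ through the origin, a closed convex cone $K$ with $V\cap K=\{0\}$, and a point $u_0\in V$ such that $u_{k+1}=P_VP_Ku_k$ converges to $0$ weakly but not in norm.

Transferring such behaviour from one scheme to another is an established idea. Güler [10] transferred Baillon's example [1] to the proximal point algorithm, and [2] does the same for Hundal's example. In Section 3 we adapt Bruck's use of evenness [3].

## 2. Main Result

Let $A_1,\dots,A_N:H\to H$ be continuous and monotone with $F\ne\emptyset$, and put $x^\dagger=P_Fx_1$.

**Algorithm 2.1** ([14]). Take $\rho,\mu\in(0,1)$, $\theta\in[0,1)$, $\{\theta_n\}\subset[0,\theta]$ and $x_0=x_1\in H$. For $n\ge1$:

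**Step 1.** Set $s_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Set $y_n^i=P_C(s_n-\lambda_n^iA_is_n)$, where $\lambda_n^i$ is the largest of $1,\rho,\rho^2,\dots$ for which
$$\lambda_n^i\|A_is_n-A_iy_n^i\|\le\mu\|s_n-y_n^i\|.$$

**Step 3.** Set $z_n^i=P_{T_n^i}(s_n-\lambda_n^iA_iy_n^i)$, where $T_n^i=\{v:\langle s_n-\lambda_n^iA_is_n-y_n^i,v-y_n^i\rangle\le0\}$.

**Step 4.** Choose $i_n$ maximizing $\|z_n^i-s_n\|$. Put $C_n=C_n^{i_n}$, where $C_n^i=\{v:\|z_n^i-v\|\le\|s_n-v\|\}$.

**Step 5.** Set $x_{n+1}=P_{C_n\cap Q_n}x_1$, where $Q_n=\{v:\langle v-x_n,x_n-x_1\rangle\ge0\}$.

In [14], $Q_n$ is printed with $x_0$ and used in the proofs with $x_1$. Our choice $x_0=x_1$ makes the two readings agree. After a translation we always assume $x_0=x_1=0$.

A *schedule* is a fixed sequence of nonempty sets $I_n\subset\{1,\dots,N\}$ in which every index occurs infinitely often. The *scheduled variant* of Algorithm 2.1 has $\theta_n\equiv0$ and $C_n=\bigcap_{i\in I_n}C_n^i$. It includes cyclic selection and the use of all cuts at once.

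When $C=H$, the linesearch test and Step 3 become
$$\|A_is_n-A_iy_n^i\|\le\mu\|A_is_n\|,\qquad z_n^i=s_n-\lambda_n^iA_iy_n^i. \tag{2}$$

**Lemma 2.2.** *Algorithm 2.1 is well defined, $F\subset C_n\cap Q_n$, and for $v\in F$,*
$$\|z_n^i-v\|^2\le\|s_n-v\|^2-(1-\mu)\big(\|s_n-y_n^i\|^2+\|y_n^i-z_n^i\|^2\big), \tag{3}$$
$$\|z_n^i-y_n^i\|\le\mu\|s_n-y_n^i\|, \tag{4}$$
$$\|x_n-x^\dagger\|^2\le\|x^\dagger\|^2-\|x_n\|^2. \tag{5}$$
*Moreover, $\|x_n\|$ is nondecreasing, $\sum\|x_{n+1}-x_n\|^2<\infty$, and $s_n-x_n\to0$, $y_n^i-x_n\to0$.*

*Proof.* Termination of the linesearch is [14, Lemma 2.2], and (3) is inequality (15) of [14]. Their proofs use only continuity and monotonicity. Since $y_n^i=P_{T_n^i}(s_n-\lambda_n^iA_is_n)$, nonexpansiveness of the projection gives (4).

By (3), $F\subset C_n$. Also $Q_1=H$ and $C_n\cap Q_n\subset Q_{n+1}$, so $F\subset Q_n$ by induction. Every $v\in Q_n$ satisfies $\|v-x_n\|^2\le\|v\|^2-\|x_n\|^2$. Taking $v=x^\dagger$ and $v=x_{n+1}$ gives (5), the monotonicity and the summability. Finally, (4), Step 4 and $x_{n+1}\in C_n$ give
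$$(1-\mu)\|s_n-y_n^i\|\le\|s_n-z_n^{i_n}\|\le2\|s_n-x_{n+1}\|\to0.\qquad\square$$

**Proposition 2.3.** *Algorithm 2.1 satisfies (1) for every $i$. If $\{x_n\}$ has a norm convergent subsequence, or if $\omega(A_i)=0$ for all $i$, then $x_n\to x^\dagger$.*

*Proof.* If $\lambda_n^i=1$, then $r_{A_i}(s_n)=\|s_n-y_n^i\|$. Otherwise, let $\bar y$ be the rejected trial point with step $\lambda_n^i/\rho\le1$. By Fact 1.1,
$$\|s_n-\bar y\|\le\frac{\|s_n-y_n^i\|}{\rho},\qquad \mu\, r_{A_i}(s_n)\le\mu\frac{\|s_n-\bar y\|}{\lambda_n^i/\rho}<\|A_is_n-A_i\bar y\|.$$
With Lemma 2.2, this proves (1). If a subsequence converges in norm to $p$, the same estimates and continuity at $p$ give $r_{A_i}(p)=0$ for all $i$, so $p\in F$.

Suppose instead that all $\omega(A_i)=0$, and put $\tilde y_n=P_C(s_n-A_is_n)$. Then $s_n-\tilde y_n\to0$, and for $v\in C$,
$$\langle A_iv,v-\tilde y_n\rangle\ge\langle A_i\tilde y_n-A_is_n+s_n-\tilde y_n,\,v-\tilde y_n\rangle\to0.$$
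By Minty's lemma, every weak cluster point $p$ of $\{x_n\}$ lies in $F$.

In both cases $\lim\|x_n\|\ge\|p\|\ge\|x^\dagger\|$, and (5) applies. $\square$

The example needs three lemmas. The first lets us force the rejection of chosen trial points while leaving the operator unchanged at other chosen points.

**Lemma 2.4.** *Let $H=H_0\oplus\mathbb R\sigma$ be an orthogonal sum, with $H_0$ separable and $\|\sigma\|=1$. Let $D_0,D_1\subset H_0$ be disjoint closed sets and let $\delta>0$. There is a $C^\infty$ function $\psi:H\to\mathbb R$ such that*

*(i) $\psi+\frac\delta2\|\cdot\|^2$ is convex;*

*(ii) every value of $\nabla\psi$ is within $\delta$ of the segment $[0,\sigma]$;*

*(iii) $\nabla\psi=0$ on $D_0$, and $\langle\nabla\psi,\sigma\rangle=1$ on $D_1$.*

*Proof.* For $j=0,1$, write $H_0\setminus D_j$ as a countable union of open balls. For the $k$-th ball, take a radial $C^\infty$ function that is positive on the ball and zero elsewhere. Scale it so that its derivatives of orders $0,\dots,k+2$ are bounded by $2^{-k}\delta$. The sum $\eta_j$ of these functions is nonnegative and $C^\infty$, vanishes exactly on $D_j$, and satisfies $\|\nabla\eta_j\|,\|\nabla^2\eta_j\|\le\delta$. Since the sets are disjoint, $\eta=\eta_0+\eta_1$ is positive.

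Let $m$ be a $C^\infty$ probability density supported in $[\frac14,\frac34]$, and let $\varphi(b)=\int(b-a)_+m(a)\,da$. For $x\in H_0$ and $c\in\mathbb R$, define
$$\psi(x+c\sigma)=\int\big(c+(1-a)\eta_0(x)-a\eta_1(x)\big)_+m(a)\,da=\eta(x)\,\varphi\Big(\frac{c+\eta_0(x)}{\eta(x)}\Big).$$
The second expression shows that $\psi$ is $C^\infty$. For each $a\in[0,1]$, adding $\frac\delta2\|\cdot\|^2$ to the positive part gives the maximum of two convex functions, which proves (i). Differentiation under the integral gives (ii).

The argument of $\varphi$ equals $0$ on $D_0$ and $1$ on $D_1$. Since $\varphi$ vanishes near $0$ and $\varphi'(1)=1$, (iii) follows. $\square$

For the rest of this section, $H_0=\ell^2$ contains the sets $V,K$ of Fact 1.2, $e\in H_0$ is a unit normal to $V$, and $H=H_0\oplus\mathbb R\sigma$. On $V$ define
$$f(w)=\tfrac12\operatorname{dist}(w,K)^2,\qquad Gw=\nabla f(w)=w-P_VP_Kw.$$
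The mapping $G$ is positively homogeneous and satisfies
$$\langle Gw-Gw',w-w'\rangle\ge\|Gw-Gw'\|^2,\qquad\langle Gw,w\rangle=2f(w). \tag{6}$$
In particular, it is nonexpansive and vanishes only at $0$.

Since $2f(u_k)\le\|u_k\|^2-\|u_{k+1}\|^2$, the norms $\|u_k\|$ decrease to a positive limit and $f(u_k)\to0$. After discarding initial terms and rescaling, we may assume
$$\|u_0\|=1,\qquad\|u_k\|\ge\tfrac9{10},\qquad f(u_k)\le\tfrac1{200}\qquad(k\ge0).$$

**Lemma 2.5.** *Let $\xi_0=u_0$ and $\xi_{k+1}=\xi_k-\tau_kG\zeta_k$, where $\zeta_k\in V$ and*
$$0\le\tau_k\le1,\qquad\sum\tau_k=\infty,\qquad\|\zeta_k-\xi_k\|\le\tfrac14\|G\zeta_k\|.$$
*Then $\|\xi_k\|\ge\frac12$ for all $k$, and $\xi_k\rightharpoonup0$.*

*Proof.* As $G$ is nonexpansive,
$$f(\xi_{k+1})\le f(\xi_k)-\tau_k\langle G\xi_k,G\zeta_k\rangle+\tfrac12\tau_k^2\|G\zeta_k\|^2\le f(\xi_k)-\tfrac14\tau_k\|G\zeta_k\|^2.$$
Hence $\sum\tau_k\|G\zeta_k\|^2\le\frac1{50}$.

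Interpolate $\{\xi_k\}$ linearly on consecutive time intervals of lengths $\tau_k$, and let $\zeta(t)=\zeta_k$ on the $k$-th interval. Then $\xi'=-G\zeta$ almost everywhere. The function $E=\|\xi-\zeta\|$ is at most $\frac54\|G\zeta\|$, so $\int_0^\infty E^2\le\frac1{32}$.

Hundal's sequence also satisfies the hypotheses, with $\tau_k=1$ and $\zeta_k=u_k$. Denote its three functions by $\tilde\xi,\tilde\zeta,\tilde E$. With $D=\|G\zeta-G\tilde\zeta\|$, (6) gives
$$\frac d{dt}\|\xi-\tilde\xi\|^2\le-2D^2+2D(E+\tilde E)\le E^2+\tilde E^2.$$
Thus $\|\xi-\tilde\xi\|\le\frac14$ at all times. By (6), $\|Gu_k\|\le\frac1{10}$, so $\frac45\le\|\tilde\xi\|\le1$. Therefore $\frac12\le\|\xi_k\|\le\frac54$.

Since $\sum\tau_k=\infty$, we have $\liminf\|G\zeta_k\|=0$, and hence $\liminf\|G\xi_k\|=0$. By (6), the nonincreasing sequence $f(\xi_k)$ tends to $0$. Every weak cluster point therefore lies in $V\cap K=\{0\}$. $\square$

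We now construct the path that the algorithm will follow. For $h>0$ let $A_2=hGP_V$, and start from
$$x_0=x_1=0,\qquad x_2=e+hu_0.$$
Write $x_n=t_ne+w_n$ with $w_n\in V$, and $\Delta_n=x_{n+1}-x_n$. Define $s_n$ by Step 1, and put $g_n=A_2(s_n-A_2s_n)$ and $z_n^2=s_n-g_n$. For $n\ge2$ we allow two moves:

- **(M1)** $x_{n+1}=x_n+\gamma_np_n$, where $p_n=e-t_nx_n/\|x_n\|^2$ and $0<\gamma_n\le2^{-n}$;
- **(M2)** $x_{n+1}=P_{C_n^2\cap Q_n}0$.

**Lemma 2.6.** *There is $h_0>0$, depending only on $\theta$, with the following property. Let $0<h\le h_0$, and suppose that either (a) all moves are (M2), or (b) $\theta_n\equiv0$. Then for $n\ge2$ we have $g_n\ne0$, $\Delta_n\perp x_n$, and*
$$1\le t_n\le t_{n+1},\qquad 0<\|w_{n+1}\|^2\le\|w_n\|^2-\tfrac34(t_{n+1}^2-t_n^2), \tag{7}$$
$$\|w_n\|\le h,\qquad\|\Delta_n\|\le h,\qquad\|x_n\|\le1+h. \tag{8}$$
*Also $\Delta_n\to0$, and in case (b), $t_{n+1}>t_n$. If (M2) occurs infinitely often, then $\|w_n\|\ge h/4$ for $n\ge2$ and $w_n\rightharpoonup0$.*

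*Proof.* Put
$$M=\frac1{1-\theta},\qquad\Lambda=\frac{1+4Mh}{(1-2Mh)(1-4Mh)}.$$
Since $\frac12+\theta M<M$, we can choose $h_0$ so that $h\le h_0$ implies
$$Mh\le\tfrac1{20},\qquad\tfrac12+\theta\Lambda M\le(1-h^2)M. \tag{9}$$
In particular, $\Lambda<2$.

We argue by induction, assuming $t_n\ge1$ and $0<\|w_n\|\le h$. For either move we will show that
$$\Delta_n\perp x_n,\qquad w_{n+1}\ne0,\qquad t_{n+1}\ge t_n,\qquad\|\Delta_n\|^2\le\tfrac14(t_{n+1}^2-t_n^2). \tag{10}$$
Pythagoras' theorem then gives (7). Summing (7) gives $t_n^2+\frac43\|w_n\|^2\le1+\frac43h^2$, which together with (10) yields (8) and $\Delta_n\to0$.

*Move (M1).* Here $p_n\perp x_n$ and $\langle p_n,e\rangle=\|p_n\|^2=\|w_n\|^2/\|x_n\|^2>0$. Hence $t_{n+1}>t_n$ and $\|\Delta_n\|^2=\gamma_n(t_{n+1}-t_n)$. Also $w_{n+1}=\alpha_nw_n$, where
$$\alpha_n=1-\gamma_nt_n/\|x_n\|^2\in[1-2^{-n},1].$$
This proves (10).

*Move (M2).* The cut is $C_n^2=\{v:\langle g_n,v-s_n\rangle\le-\frac12\|g_n\|^2\}$. If $g_n\ne0$, put
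$$b_n=\frac{\big(\frac12\|g_n\|^2-\theta_n\langle g_n,\Delta_{n-1}\rangle\big)_+}{\|g_n\|^2-\langle g_n,x_n\rangle^2/\|x_n\|^2},\qquad\alpha_n=1+b_n\frac{\langle g_n,x_n\rangle}{\|x_n\|^2}.$$
Since $g_n\in V$, the first denominator is at least $(1-h^2)\|g_n\|^2$. Whenever $\alpha_n\ge0$, the optimality conditions for the projection give
$$x_{n+1}=\alpha_nx_n-b_ng_n. \tag{11}$$
In that case $\Delta_n$ is the component of $-b_ng_n$ orthogonal to $x_n$.

For $n\ge3$ set $v_n=P_V(s_n-A_2s_n)$ and $\beta_n=b_n$. For $n=2$ set $v_2=w_2-hGw_2$ and $\beta_2=(1+\theta_2)b_2$. Since $s_2=(1+\theta_2)x_2$, homogeneity shows that in all cases $g_n$ is a positive multiple of $Gv_n$ and $b_ng_n=\beta_nhGv_n$. As part of the induction, we claim that
$$\|v_n-w_n\|\le4Mh\|Gw_n\|,\qquad0\le\beta_n\le M. \tag{12}$$
By (6) and (9), the first inequality of (12) implies
$$\|Gv_n-Gw_n\|\le4Mh\|Gw_n\|,\quad\|v_n-w_n\|\le\tfrac14\|Gv_n\|,\quad\langle Gv_n,w_n\rangle\ge\tfrac34\|Gv_n\|^2>0. \tag{13}$$
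In particular, it implies $g_n\ne0$.

Suppose first that $n=2$ or that we are in case (b). Then $v_n=w_n-hGw_n$, so the first inequality of (12) holds. Also $\theta_n\langle g_n,\Delta_{n-1}\rangle\ge0$, by (13) when $n=2$. Hence $\beta_n\le(1+\theta)/(2-2h^2)\le M$. In case (b) we also have $\beta_n\ge\frac12$.

Now let $n\ge3$ in case (a). The preceding move gives
$$\|\Delta_{n-1}\|\le\beta_{n-1}h(1+4Mh)\|Gw_{n-1}\|,\qquad\|Gw_n\|\ge(1-2Mh)\|Gw_{n-1}\|.$$
Thus $\|\Delta_{n-1}\|\le2Mh\|Gw_n\|$, and
$$\|v_n-w_n\|\le(1+h)\|\Delta_{n-1}\|+h\|Gw_n\|\le4Mh\|Gw_n\|.$$
Using (13) we obtain $\|\Delta_{n-1}\|\le\Lambda\beta_{n-1}\|g_n\|$. Therefore
$$\tfrac12-2\beta_{n-1}\le\beta_n\le\frac{\frac12+\theta\Lambda M}{1-h^2}\le M. \tag{14}$$
This proves (12).

By (13), $\alpha_n\ge1$, with strict inequality in case (b). So (11) holds and $t_{n+1}=\alpha_nt_n$. Moreover,
$$\|\Delta_n\|^2\le\beta_n^2h^2\|Gv_n\|^2\le\tfrac43Mh(\alpha_n-1)\|x_n\|^2\le\tfrac14(t_{n+1}^2-t_n^2),$$
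where we used $\|x_n\|^2\le2t_n^2$. Finally, $\|\Delta_n\|\le2Mh\|w_n\|<\|w_n\|$, so $w_{n+1}\ne0$. This proves (10).

*The limit.* Suppose that (M2) occurs infinitely often. Put $\Pi_n=h\prod_{k=2}^{n-1}\alpha_k$. The factors from (M1) have product in $[\frac12,1]$. Those from (M2) have product between $1$ and $\sup t_k\le2$. Hence $h/2\le\Pi_n\le2h$.

For moves (M1), set $\beta_n=0$ and $v_n=w_n$. By homogeneity,
$$\frac{w_{n+1}}{\Pi_{n+1}}=\frac{w_n}{\Pi_n}-\frac{h\beta_n}{\alpha_n}G\Big(\frac{v_n}{\Pi_n}\Big),\qquad\frac{w_2}{\Pi_2}=u_0.$$
The steps $h\beta_n/\alpha_n$ lie in $[0,1]$. Their sum diverges, by (14) in case (a), and because $\beta_n\ge\frac12$ at each move (M2) in case (b). In view of (13), Lemma 2.5 applies and completes the proof. $\square$

**Theorem 2.7.** *Let $N\ge2$, $\rho,\mu,\varepsilon\in(0,1)$ and $\theta\in[0,1)$. Consider either*

*(a) Algorithm 2.1 with any given sequence $\{\theta_n\}\subset[0,\theta]$, or*

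*(b) the scheduled variant with any given schedule.*

*On $C=H=\ell^2$ there are convex functions $f_1,f_2$ and a point $x^*\ne0$ such that the following hold for $A_1=\nabla f_1$ and $A_2=\dots=A_N=\nabla f_2$.*

*(i) The function $f_1$ is $C^\infty$ and strongly convex, with minimizer $x^*$. Its gradient is bounded on bounded sets, and $0<\omega(A_1)<\infty$.*

*(ii) We have $f_2(x)=\frac12\operatorname{dist}(Bx,K)^2$ for a bounded linear operator $B$ and a closed convex cone $K$, and $f_2(x^*)=0$. Thus $A_2$ is Lipschitz continuous and $F=VI(A_1,H)=\{x^*\}$.*

*(iii) The iterates from $x_0=x_1=0$ satisfy $\|x_n\|\le\varepsilon\|x^*\|$. They converge weakly to a point outside $F$ and have no norm convergent subsequence.*

*(iv) For every $n$, $\ r_{A_1}(s_n)\ge(1-\varepsilon)\,\omega(A_1)/\mu$.*

*Proof.* Since $A_2,\dots,A_N$ coincide, we may assume $N=2$. We will have $A_20=0$, so a scheduled iteration stays at $0$ until index $1$ is first used. In case (b) we may therefore assume $1\in I_1$.

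**Step 1: the underlying problem.** Choose $\kappa_0\in(0,\mu/2)$ so small that
$$R:=\frac2{\kappa_0(1-\kappa_0)}\ge\frac8\varepsilon,$$
and put $x^*=Re$. Let $0<h<\min\{h_0,\kappa_0/2\}$ and $f_2=h\,f\circ P_V$. Then (ii) holds with $B=\sqrt hP_V$, once (i) is proved. Since $h<\mu$, the linesearch of $A_2=hGP_V$ always accepts the step $1$.

Fix a radial $C^\infty$ function $\chi$ on $H$ that equals $1$ near $0$ and vanishes for $\|x\|\ge\kappa_0$. For $\kappa\in[\kappa_0,\kappa_0+h]$ and $x_2=e+hu_0$, put
$$d=\kappa(1-\kappa)x^*-2x_2,\qquad q(x)=\frac\kappa2\|x-x^*\|^2+\chi(x-\kappa x^*)\langle d,x-\kappa x^*\rangle.$$
We have $\kappa<\frac34\mu$ and $\|d\|\le(R+2)h$. Fix $h$ so small that, for all these $\kappa$,
$$\nabla^2q\ge\tfrac\kappa2I,\qquad\|\kappa^2x^*+d\|\le\mu\kappa R. \tag{15}$$
The mapping $\nabla q$ is Lipschitz continuous, maps $H_0$ into $H_0$, and satisfies $\nabla q(x^*)=0$ and $\nabla q(\kappa x^*)=-2x_2$. Since $\kappa R>2+2\kappa_0$,
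$$\nabla q(x)=\kappa(x-x^*)\qquad\text{for }\|x\|\le2+2h. \tag{16}$$

For any path covered by Lemma 2.6 and any $n\ge2$, we have $\|s_n\|\le2+2h$, $1\le\langle s_n,e\rangle\le3$ and $\|P_Vs_n\|\le2h<1$. Hence
$$R-3\le\|s_n-x^*\|<R. \tag{17}$$
The trial points of $\nabla q$ at $s_n$ are
$$y_{n,l}=x^*+(1-\kappa\rho^l)(s_n-x^*),\qquad l\ge0.$$

**Step 2: the path and the rejected steps.** We choose $\kappa$, a path, and integers $l_n\ge n$ with $\rho^{l_n}R\le1$ for $n\ge2$.

In case (a), use only moves (M2). This path does not depend on $\kappa$. Each equation $y_{n,l}=s_m$ holds for at most one value of $\kappa$, so we can choose $\kappa$ for which none of them holds. Then take $l_n$ so large that
$$2\rho^{l_n}R<\|g_n\|. \tag{18}$$

In case (b), take $\kappa=\kappa_0$ and proceed recursively. The cut that $\nabla q$ produces at $x_n$ with step $\rho^{l_n}$ is
$$\Gamma_n=\Big\{v:\langle x^*-x_n,v-x_n\rangle\ge\tfrac{\delta_n}2\|x^*-x_n\|^2\Big\},\qquad\delta_n=\kappa\rho^{l_n}(1-\kappa\rho^{l_n}).$$
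If $2\in I_n$, make the move (M2). By Lemma 2.6, $\langle x^*-x_n,\Delta_n\rangle=R(t_{n+1}-t_n)>0$. Choose $l_n$ so large that $x_{n+1}\in\Gamma_n$. Imposing $\Gamma_n$ as well then leaves the projection unchanged.

If $I_n=\{1\}$, choose $l_n$ so large that
$$\gamma_n:=\frac{\delta_n\|x^*-x_n\|^2}{2R\|p_n\|^2}\le2^{-n},$$
and make the move (M1). The resulting point lies on the boundaries of both $\Gamma_n$ and $Q_n$, and
$$x_{n+1}=\Big(1-\frac{\gamma_nt_n}{\|x_n\|^2}+\frac{\gamma_n}R\Big)x_n+\frac{\gamma_n}R(x^*-x_n).$$
Both coefficients are positive, so $x_{n+1}=P_{\Gamma_n\cap Q_n}0$.

In both cases (M2) occurs infinitely often.

**Step 3: two disjoint closed sets.** Put
$$D_1=\{y_{n,l}:n\ge2,\ 0\le l<l_n\},\qquad D_0=\{0,\kappa x^*,x^*\}\cup\{s_n:n\ge2\}.$$
In case (b), add the points $y_{n,l_n}$ to $D_0$.

Each index $n$ contributes finitely many points, whose $V$-components have the form $cP_Vs_n$ with $1-\kappa\le c\le1$. By Lemma 2.6, $P_Vs_n\rightharpoonup0$ and $\liminf\|P_Vs_n\|>0$. So $D_0$ and $D_1$ have no accumulation points and are closed. Also $P_Vs_n\ne0$, because $g_n\ne0$. Hence $D_1$ contains none of $0,\kappa x^*,x^*$.

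In case (a), disjointness now follows from the choice of $\kappa$. In case (b), put $c_n=t_{n+1}-t_n>0$. By (7), (8) and $R\ge8$,
$$\frac{\|w_{n+1}\|^2}{\|w_n\|^2}\le1-\tfrac32c_n<1-\frac{2c_n}{R-t_n}\le\frac{(R-t_{n+1})^2}{(R-t_n)^2}.$$
Thus $\|w_n\|/(R-t_n)$ is strictly decreasing, and the rays from $x^*$ through the points $s_n=x_n$ are distinct. On each ray, the points $s_n,y_{n,0},y_{n,1},\dots$ are distinct. So $D_0\cap D_1=\emptyset$ in this case too.

**Step 4: the operator $A_1$.** Apply Lemma 2.4 with $\delta=1/(4R)$, and define
$$J=\mu\kappa R,\qquad f_1=q+J\psi.$$
Since $J\delta\le\kappa/4$, the function $f_1$ is strongly convex. It is $C^\infty$, and $A_1=\nabla q$ on $D_0$. In particular, $A_1x^*=0$. By Lemma 2.4(ii), $A_1$ is bounded on bounded sets and
$$\omega(A_1)\le J(1+2\delta). \tag{19}$$
For $n\ge2$ and $l<l_n$, Lemma 2.4(iii), (16) and (17) give
$$\langle A_1y_{n,l}-A_1s_n,\sigma\rangle=J>\mu\|A_1s_n\|. \tag{20}$$
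Taking $l=n-1$ and letting $n\to\infty$ shows that $\omega(A_1)\ge J>0$. This proves (i).

**Step 5: the algorithm follows the path.** For $n=1$, the first trial point of $A_1$ is $\kappa x^*$. It passes the test (2), by (15). Thus $z_1^1=2(e+hu_0)$ and $z_1^2=0$, so the algorithm produces $x_2=e+hu_0$.

Suppose that it has followed the path up to $x_n$, where $n\ge2$. By (20), the linesearch of $A_1$ rejects every $l<l_n$.

In case (a), (2) and (18) then give
$$\|z_n^1-s_n\|\le(1+\mu)\rho^{l_n}\|A_1s_n\|<\|g_n\|=\|z_n^2-s_n\|.$$
So index $2$ is selected, and the next move is (M2).

In case (b), the point $y_{n,l_n}$ lies in $D_0$ and has norm at most $2+h$. By (16), it passes the test, since $\kappa\rho^{l_n}\le\mu$. Hence $C_n^1=\Gamma_n$, and the next iterate is the one chosen in Step 2.

Lemma 2.6 now gives $\|x_n\|\le1+h\le\varepsilon R$ and $x_n\rightharpoonup(\lim t_n)e\ne x^*$. No subsequence converges in norm, because $\|w_n\|\ge h/4$. This proves (iii). Finally, (16), (17) and (19) give
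$$r_{A_1}(s_n)\ge\kappa(R-3)\ge\frac{1-3/R}{1+2\delta}\cdot\frac{\omega(A_1)}\mu\ge(1-\varepsilon)\frac{\omega(A_1)}\mu.$$
This also holds when $s_n=0$, and proves (iv). $\square$

**Remark 2.8.** If $\sum\theta_n^2<\infty$, then Lemma 2.2 and the Cauchy–Schwarz inequality give $\sum\theta_n\|x_n-x_{n-1}\|<\infty$. The example in case (a) then satisfies every hypothesis of [14, Theorem 2.5] except the standing assumption that $A_1$ is globally Lipschitz. It does not contradict that theorem, but it rules out an extension to locally Lipschitz operators.

## 3. Application to Least Squares Subproblems

The signal and image recovery problems in [14] have $C=H$ and subproblems $\frac12\|Bx-b\|^2$. The redundant subproblem in Theorem 2.7 has the same form, with the point $b$ replaced by a cone. We show that this replacement is needed for an example with two gradient operators. The relevant property is that a least squares function is symmetric about each of its minimizers.

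**Theorem 3.1.** *Let $H$ be any real Hilbert space, $C=H$ and $N=2$. Let $A_i=\nabla f_i$, where $f_1,f_2$ are convex $C^1$ functions with a common minimizer. Suppose that $\omega(A_2)=0$ and that, for some $a\in H$, $f_2(2a-x)=f_2(x)$ for all $x$. Then Algorithm 2.1 converges strongly to $x^\dagger$.*

*Proof.* By Proposition 2.3, it is enough to find a norm convergent subsequence. Suppose there is none, and put $R=\lim\|x_n\|$. Then $R<\|x^\dagger\|$ by (5), and every weak cluster point has norm less than $R$.

By (1) and (2), $A_2y_n^2\to0$, so $f_2(y_n^2)\to\min f_2$ by convexity. All weak cluster points of $\{x_n\}$ therefore lie in $Z=\operatorname{argmin}f_2$. Symmetry and convexity give $a\in Z$.

Let $p$ minimize $f_1$ over $\{v\in Z:\|v\|\le R\}$. Slater's condition holds, so the multiplier rule [8] gives $\nu\ge0$ such that
$$\nu(\|p\|-R)=0,\qquad\langle A_1p+\nu p,v-p\rangle\ge0\quad(v\in Z).$$
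If $\nu=0$, then $p$ minimizes $f_1$ on $Z$ and so belongs to $F$. This contradicts $R<\|x^\dagger\|$. Thus $\nu>0$ and $\|p\|=R$.

Define the affine functions $\phi_n(v)=\langle x_n,x_n-v\rangle$. No subsequence converges to $p$, so $\limsup\langle p,x_n-p\rangle<0$. By monotonicity and the location of the weak cluster points,
$$\limsup\langle A_1y_n^1,p-y_n^1\rangle\le\limsup\langle A_1p,p-x_n\rangle\le\nu\limsup\langle p,x_n-p\rangle<0.$$
Consequently, there is $\delta>0$ such that for all large $n$,
$$\phi_n(p)\ge\delta,\qquad\langle A_1y_n^1,y_n^1-p\rangle\ge\delta. \tag{21}$$

Write $y_n=y_n^{i_n}$, $g_n=A_{i_n}y_n$ and $m_n=\frac12(s_n+z_n^{i_n})$. Then $C_n=\{v:\langle g_n,v-m_n\rangle\le0\}$, and $y_n\in C_n$ by (4). The optimality conditions for Step 5 give $x_{n+1}=\alpha_nx_n-\beta_ng_n$ with $\alpha_n,\beta_n\ge0$. Complementary slackness yields, for all $v\in H$,
$$\phi_{n+1}(v)=\alpha_n\phi_n(v)+\beta_n\langle g_n,v-m_n\rangle\le\alpha_n\phi_n(v)+\beta_n\langle g_n,v-y_n\rangle. \tag{22}$$

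If $x_{n+1}\ne x_n$, then $\beta_ng_n\ne0$, and (3) gives $\langle g_n,x^\dagger-m_n\rangle<0$. Hence $\phi_{n+1}(x^\dagger)<0$. This happens infinitely often, so we can fix $n_0$ such that $\phi_{n_0}(x^\dagger)<0$ and (21) holds for $n\ge n_0$.

Put $\Pi_n=\prod_{k=n_0}^{n-1}\alpha_k$. For $v=p$ and for $v=x^\dagger$, the last term of (22) is nonpositive. Therefore
$$\delta\le\Pi_n\phi_{n_0}(p),\qquad\phi_n(x^\dagger)\le\Pi_n\phi_{n_0}(x^\dagger).$$
Since $\phi_n(x^\dagger)$ is bounded, $\Pi_n$ is bounded above and away from zero. With $\Phi_n=\phi_n/\Pi_n$ and $b_n=\beta_n/\Pi_{n+1}$, (22) becomes
$$\Phi_{n+1}(v)\le\Phi_n(v)+b_n\langle g_n,v-y_n\rangle. \tag{23}$$

Taking $v=p$ gives $\sum_{i_n=1}b_n\langle g_n,y_n-p\rangle<\infty$. By continuity, $f_1-\min f_1$ is bounded by some $L$ on a closed ball of some radius $\eta>0$ about $p$. The gradient inequality then gives $\eta\|g_n\|\le\langle g_n,y_n-p\rangle+L$ when $i_n=1$. Together with (21), this shows that
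$$\sum_{i_n=1}b_n\|g_n\|<\infty.$$
When $i_k=2$, we have $\langle g_k,v-y_k\rangle\le f_2(v)-f_2(y_k^2)$. Summing (23), for each bounded set $S$ we obtain numbers $\epsilon_n\to0$ such that
$$\Phi_m(v)\le\Phi_n(v)+\epsilon_n\quad\text{if }v\in S,\ m\ge n,\text{ and }f_2(v)\le f_2(y_k^2)\text{ for }n\le k<m. \tag{24}$$
In particular, the bounded sequence $\Phi_n(a)$ converges.

There are $n_1\ge n_0$ and an infinite set $\mathcal M$ of indices $m$ such that $f_2(y_m^2)\le f_2(y_k^2)$ for $n_1\le k\le m$. Indeed, if $f_2(y_m^2)=\min f_2$ infinitely often, take these indices. Otherwise, choose $n_1$ beyond all of them and take the indices of the successive record minima.

For $m\in\mathcal M$ and $n_1\le n\le m$, symmetry allows us to use $v=2a-y_m^2$ in (24). Since the functions $\Phi_n$ are affine,
$$\Phi_n(y_m^2)\le\Phi_m(y_m^2)+2\big(\Phi_n(a)-\Phi_m(a)\big)+\epsilon_n.$$
As $y_m^2-x_m\to0$, the right side tends to $0$ when $n\to\infty$, uniformly in these $m$. Hence $\phi_n(x_m)\le o(1)$. But
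$$\|x_n-x_m\|^2=2\phi_n(x_m)+\|x_m\|^2-\|x_n\|^2.$$
So $\{x_m\}_{m\in\mathcal M}$ is a Cauchy sequence, a contradiction. $\square$

**Remark 3.2.** Taking $f_2=0$ covers a single convex $C^1$ function with a minimizer. Thus Algorithm 2.1, applied to the operator $A_1$ of Theorem 2.7 alone, converges strongly to $x^*$ with the same parameters and starting point. Adding $A_2$ leaves the solution set unchanged, yet every iterate then retains at least the fraction $1-\varepsilon$ of the initial error.

## 4. Conclusions

For continuous monotone operators with a common solution, the method of [14] started from $x_0=x_1$ has limiting residuals at most $\omega(A_i)/\mu$. In $\ell^2$ with $N\ge2$, this constant cannot be lowered for any choice of parameters. The convergence theorem therefore extends to operators that are uniformly continuous on bounded sets, but not to all smooth operators that are bounded on bounded sets. Without inertia, no schedule fixed in advance that uses every operator infinitely often removes the failure. For two unconstrained convex $C^1$ subproblems with a common minimizer, it cannot occur if one of them is a least squares problem. Our results do not cover adaptive selection rules other than the farthest-candidate rule.
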